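\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[The square-root gap for pivoted Cholesky]{The square-root gap between pivoted Cholesky and best uniform approximation of Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jeong, Townsend, and Wang showed that $n$ Cholesky steps with complete pivoting approximate a positive definite Lipschitz kernel on a compact subset of $\R^d$ with uniform error $\mathcal O(n^{-1/d})$. We determine how far the algorithm is from the best uniform approximation of rank $n$. For every such kernel, the algebraic order of best approximation equals that of complete pivoting plus $1/2$ (both orders may be infinite). If the Cholesky error has exact order $n^{-\alpha}$, then the best error lies between constant multiples of $n^{-\alpha-1/2}$ and $n^{-\alpha-1/2}\sqrt{\log n}$, and both extremes occur for each $\alpha>1/d$. For positive definite kernels with diagonal Lipschitz constant $L$ on a ball of radius $R$, the worst-case best error is $LR\,n^{-1/d}\min\{1,\sqrt{d/n}\}$ up to absolute constants, for all $n$ and $d$. Our upper bounds are attained by positive semidefinite approximants, which we obtain by compressing the Cholesky residual. For positive definite kernels of smoothness $s$ the rate is $\mathcal O(n^{-s/d-1/2})$, and this order is exact for Mat\'ern kernels on sets with nonempty interior.
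\end{abstract}

\maketitle

\section{Introduction}

Many computations with a symmetric positive definite (SPD) kernel begin by replacing it with a kernel of low rank. The pivoted Cholesky algorithm is a standard way to do so. It is simple, it preserves positivity, and its uniform error can be read off the diagonal of the residual. Convergence rates are now available under very weak smoothness assumptions. However, a rate does not tell us whether another kernel of the same rank would have been much more accurate.

Let $\Omega\subset\R^d$ be an infinite compact set contained in a ball of radius $R$. Let $K:\Omega\times\Omega\to\R$ be continuous and SPD, so that $K[X]=[K(x,y)]_{x,y\in X}$ is an SPD matrix for each finite $X\subset\Omega$. Starting from $R_0=K$, the algorithm picks pivots $z_1,z_2,\dots$ and forms
\[
R_n(x,y)=R_{n-1}(x,y)-\frac{R_{n-1}(x,z_n)R_{n-1}(z_n,y)}{R_{n-1}(z_n,z_n)},\qquad K_n=K-R_n.
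\]
Both $K_n$ and $R_n$ are positive semidefinite, and $K_n$ has rank $n$. \emph{Complete pivoting} takes $z_n$ to maximize $R_{n-1}(x,x)$. The pivot set $Z_n=\{z_1,\dots,z_n\}$ has \emph{local maximum volume} if exchanging one pivot for another point of $\Omega$ never increases $\det K[Z_n]$. Jeong, Townsend, and Wang~\cite{JTW} studied kernels that are Lipschitz along the diagonal, meaning that
\begin{equation}\label{eq:lip}
|K(x,x)-K(x,y)|\le L\|x-y\|,\qquad x,y\in\Omega.
\end{equation}
For complete pivoting, their Lemma~2.2 and Theorem~3.2 give\footnote{They prove $\|R_n\|_\infty\le 8LR$ for $n\ge1$ and $\|R_n\|_\infty\le 8LR/(n^{1/d}-1)$ for $n>1$. Their proofs do not use their standing assumption that $\Omega$ is connected.}
\begin{equation}\label{eq:JTW}
\|R_n\|_\infty\le16LR\,n^{-1/d},\qquad n\ge1,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm on $\Omega\times\Omega$.

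The lower bound offered for comparison in~\cite{JTW} is a singular value of $K$, which measures error in a weaker norm. The exact benchmark is
\[
e_n(K)=\inf_{f_j,g_j\in C(\Omega)}\ \max_{x,y\in\Omega}\Big|K(x,y)-\sum_{j=1}^nf_j(x)g_j(y)\Big|.
\]
We write $e_n^+(K)$ when the infimum is restricted to $g_j=f_j$. The approximant is then positive semidefinite, and equals $\Phi(x)^\top\Phi(y)$ for a feature map $\Phi:\Omega\to\R^n$. We write $e_n^-(K)$ when the residual must be positive semidefinite as well. For any pivots,
\[
e_n(K)\le e_n^+(K)\le e_n^-(K)\le\|R_n\|_\infty.
\]
Our question is how much is lost along this chain, and where.

Earlier work bounds the loss from above. Maximum volume cross approximation of rank $n$ has error at most $(n+1)^2e_n$~\cite{GT}, and oversampling lowers the factor to $4n$~\cite{OZ}. Ullrich~\cite{Ullrich} recently sharpened these bounds using Hilbert numbers. He also gave a diagonal matrix for which the maximum volume error exceeds $e_n$ by a factor of order $\sqrt n$~\cite[Prop.~9]{Ullrich}. For oversampled column subset selection on general matrices, the worst-case factor is essentially $\sqrt n$~\cite{WY}. These results leave open whether such a loss is exceptional or typical.

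Much less is known about the size of $e_n(K)$ and $e_n^+(K)$ for general SPD kernels. Random features and random projections converge uniformly like $n^{-1/2}$, in some versions with a logarithmic factor~\cite{RR,SS,UT}. Faster rates are classical for special kernels. The Wiener kernel $\min\{x,y\}$ on $[0,1]$ has $e_n\asymp n^{-3/2}$, by Gluskin's theorem on the widths of $W^2_1$~\cite{Gluskin74}. For periodic translation-invariant kernels, bounds on $e_n$ follow from $n$-term trigonometric approximation~\cite{DT}. We show that a gain of order $\sqrt n$ over the Cholesky algorithm needs no such structure.

\subsection{Our contributions}
We write $\ord(a_n)=\sup\{\alpha:a_n=\mathcal O(n^{-\alpha})\}$ for the algebraic order of a sequence. Constants hidden in $\mathcal O$, $\lesssim$, and $\asymp$ may depend on everything except $n$. The constants $C,c>0$ are absolute unless stated otherwise, and may change from line to line.

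\subsection*{Contribution 1}
For \emph{every} SPD kernel satisfying~\eqref{eq:lip}, complete pivoting obeys (see Theorem~\ref{thm:law})
\[
\ord\big(e_n(K)\big)=\ord\big(e_n^+(K)\big)=\ord\big(\|R_n\|_\infty\big)+\tfrac12 .
\]
If moreover $\|R_n\|_\infty\asymp n^{-\alpha}$, then for $n\ge2$
\begin{equation}\label{eq:law}
\frac{\|R_n\|_\infty}{\sqrt n}\lesssim e_n(K)\le e_n^+(K)\lesssim\frac{\|R_n\|_\infty}{\sqrt n}\sqrt{\log n}.
\end{equation}
The logarithm is absent when $\alpha=1/d$. For each $\alpha>1/d$, both ends are attained (see Theorem~\ref{thm:log} and Corollary~\ref{cor:matern}). A version for local maximum volume pivots requires no assumption on the decay (see Corollary~\ref{cor:maxvol}).

\subsection*{Contribution 2}
We find the optimal counterpart of~\eqref{eq:JTW}. If $\Omega$ is a ball of radius $R$, then the suprema of $e_n(K)$ and $e_n^+(K)$ over SPD kernels satisfying~\eqref{eq:lip} both equal
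\[
LR\,n^{-1/d}\min\{1,\sqrt{d/n}\}
\]
up to absolute constants, for all $n,d\ge1$ (see Theorem~\ref{thm:minimax}). Thus the optimal rate is the \emph{product} of the Cholesky rate and the Monte Carlo rate. For fixed $d$, the worst-case rank needed for accuracy $\epsilon$ falls from order $\epsilon^{-d}$ to order $\epsilon^{-2d/(d+2)}$.

\subsection*{Contribution 3}
For SPD kernels with smoothness $s>0$ along the diagonal, in the sense of~\eqref{eq:smooth}, we prove $e_n^+(K)=\mathcal O(n^{-s/d-1/2})$ (see Theorem~\ref{thm:smooth}). For the Mat\'ern kernel with any parameter $\nu>0$, on a set with nonempty interior, complete pivoting satisfies
\[
e_n(K)\asymp e_n^+(K)\asymp\|R_n\|_\infty/\sqrt n\asymp n^{-2\nu/d-1/2}.
\]

\subsection{Structure of the paper}
Section~\ref{sec:lower} bounds the Cholesky error by the best error, using known determinant arguments. Section~\ref{sec:compress} proves the dimension reduction theorem behind the converse, and Section~\ref{sec:gap} applies it to the Cholesky residual. Matching lower bounds are in Section~\ref{sec:sharp}, and other orders of smoothness are in Section~\ref{sec:smooth}. Section~\ref{sec:consequences} treats eigenfunction expansions and matrices, and Section~\ref{sec:conclusion} concludes.

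\section{Error bounds on the Cholesky algorithm in terms of best approximation}\label{sec:lower}

Recall that $\|R_n\|_\infty=\max_xR_n(x,x)$, that this number does not increase when a pivot is added, and that
\begin{equation}\label{eq:schur}
\det K[Z_n\cup\{x\}]=R_n(x,x)\det K[Z_n],\qquad x\notin Z_n.
\end{equation}
Set $V_0=1$ and, for $m\ge1$,
\[
V_m=\max_{|X|=m}\det K[X],\qquad \beta_m=\sup_{|X|=m}\frac{m}{\tr(K[X]^{-1})}.
\]
The next lemma is the trace argument of de Hoog and Hegland~\cite{dHH}, followed by the Eckart--Young theorem. This combination is due to Osinsky, and the bound by $e_n^-$ for maximum volume pivots is due to Neumayer and T.~Ullrich (see the account in~\cite[Remark~8]{Ullrich}). Up to constants in the rank and the error, the bound by $e_n$ for such pivots can also be deduced from~\cite[Thm.~7, Lem.~11]{Ullrich}.

\begin{lemma}\label{lem:beta}
Let $K$ be a continuous SPD kernel and $0\le n<m$. Then
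\[
\frac{V_m}{V_{m-1}}\le\beta_m\le\min\left\{\frac{m^2}{(m-n)^{3/2}}\,e_n(K),\ \frac{m^2}{(m-n)^2}\,e_n^-(K)\right\}.
\]
If $Z_{m-1}$ has local maximum volume, then $\|R_{m-1}\|_\infty\le\beta_m$.
\end{lemma}
\begin{proof}
The diagonal entries of $K[X]^{-1}$ are $\det K[X\setminus\{x\}]/\det K[X]$ for $x\in X$. If $X$ attains $V_m$, each is at most $V_{m-1}/V_m$, which gives the first inequality. If $X=Z_{m-1}\cup\{x\}$ with $x\notin Z_{m-1}$, each is at most $1/R_{m-1}(x,x)$ by local maximality and~\eqref{eq:schur}. This gives the last claim.

Now let $|X|=m$, let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $K[X]$, and put $S=\sum_{j>n}\lambda_j$. By Cauchy--Schwarz, $\tr(K[X]^{-1})\ge(m-n)^2/S$. The Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\sum_{j>n}\lambda_j^2\le m^2e_n(K)^2,
\end{equation}
so $S\le m\sqrt{m-n}\,e_n(K)$. If $F$ is symmetric of rank at most $n$ and $K-F$ is positive semidefinite, Weyl's inequalities give $S\le\tr(K-F)[X]$. Hence
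\begin{equation}\label{eq:trace}
\sum_{j>n}\lambda_j\le m\,e_n^-(K).
\end{equation}
The two bounds on $S$ give the two bounds on $\beta_m$.
\end{proof}

To reach complete pivoting, we bound the product of the pivots, as is done for greedy algorithms in~\cite{DPW,Gilles}.

\begin{theorem}\label{thm:lower}
Let $K$ be a continuous SPD kernel and $\alpha>0$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge1$ and $Z_{2n}$ has local maximum volume, then $\|R_{2n}\|_\infty\le4\sqrt n\,e_n(K)$.
\item If $e_n(K)=\mathcal O(n^{-\alpha-1/2})$ or $e_n^-(K)=\mathcal O(n^{-\alpha})$, then complete pivoting gives $\|R_n\|_\infty=\mathcal O(n^{-\alpha})$.
\item If complete pivoting gives $\|R_n\|_\infty\asymp n^{-\alpha}$, then $e_n(K)\gtrsim n^{-\alpha-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $m=2n+1$ in Lemma~\ref{lem:beta} and use $(2n+1)^4\le16n(n+1)^3$.

Under either assumption in (b), the lemma with $n=\lfloor m/2\rfloor$ gives $\beta_m\lesssim m^{-\alpha}$. By~\eqref{eq:schur}, complete pivoting satisfies $\det K[Z_m]=\prod_{j<m}\|R_j\|_\infty$. Since $m!\ge(m/e)^m$, we obtain
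\begin{equation}\label{eq:volume}
\|R_m\|_\infty\le V_m^{1/m}\le(\beta_1\cdots\beta_m)^{1/m}\lesssim m^{-\alpha}.
\end{equation}

In (c) we have $e_n^-(K)=\mathcal O(n^{-\alpha})$, so~\eqref{eq:volume} holds and shows that $V_m^{1/m}\asymp m^{-\alpha}$. Therefore
\[
n^{-\alpha}\lesssim(V_{4n}/V_{2n})^{1/(2n)}\le\max_{2n<m\le4n}\beta_m\le16\sqrt n\,e_n(K).\qedhere
\]
\end{proof}

\section{Reducing the rank while preserving positivity}\label{sec:compress}

A random projection to $\R^q$ preserves the inner products of $N$ unit vectors to within $\mathcal O(\sqrt{(\log N)/q})$ when $q\ge\log N$. A Cholesky residual typically behaves like a set of $N\asymp q$ vectors, and there we want to avoid the logarithm. For finite sets, Larsen and Nelson~\cite{LN} conjectured an improvement that amounts to replacing $\log N$ by $\log(2+N/q)$. Alon and Klartag~\cite{AK} proved it with different maps on the two sides of the inner product. If indefinite approximants are acceptable, one can use their result, or the width estimates of~\cite{CP,CKP}. We need a single map, and we need it for infinite sets.\footnote{We recall that a proof of the Larsen--Nelson conjecture was announced by V.~Jain in 2026. We have not consulted it, and we claim no priority for the finite case of Theorem~\ref{thm:JL} or for the rank reduction step behind it. The proof given here is self-contained.}

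We remove a fixed fraction of the dimensions at a time. The first lemma is a matrix form of partial coloring in discrepancy theory~\cite{Gluskin88}. The idea of maximizing a generic linear function comes from Eldan and Singh~\cite{ES}.

Equip the real symmetric $D\times D$ matrices with the Frobenius inner product and its standard Gaussian measure $\gamma$. Write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. We use two facts about closed convex sets that are symmetric about the origin. The Gaussian correlation inequality~\cite{Royen} says that $\gamma(\mathcal A\cap\mathcal B)\ge\gamma(\mathcal A)\gamma(\mathcal B)$. The Blaschke--Santal\'o inequality says that a convex body $\mathcal C$ and its polar satisfy $\vol(\mathcal C)\vol(\mathcal C^\circ)\le\omega^2$, where $\omega$ is the volume of the Euclidean unit ball. We also use that a $\delta$-separated subset of the unit ball of an $m$-dimensional normed space has at most $(1+2/\delta)^m$ points, so the ball has a $\delta$-net of that size. See~\cite{AGM} for the last two statements.

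\begin{lemma}\label{lem:step}
Let $\mathcal B=-\mathcal B$ be a closed convex set of symmetric $D\times D$ matrices with $\gamma(\mathcal B)\ge e^{-D^2/2}$. Then there is $Y\in60D^{-1/2}\mathcal B$ with
\[
\|Y\|_2\le1,\qquad\rank(I+Y)\le\tfrac{79}{80}D.
\]
\end{lemma}
\begin{proof}
Let $M=D(D+1)/2$, let $\mathcal U=\{Y:\|Y\|_2\le1\}$, and put $\mathcal C=\mathcal U\cap(4\sqrt D)^{-1}\mathcal B$. A matrix with law $\gamma$ is $(Z+Z^\top)/2$, where $Z$ has independent standard normal entries. Since $\mathbb E\|Z\|_2\le2\sqrt D$, we have $\gamma(4\sqrt D\,\mathcal U)\ge1/2$. The correlation inequality then gives $\gamma(4\sqrt D\,\mathcal C)\ge(2e)^{-M}$. The density of $\gamma$ is at most $(2\pi)^{-M/2}$, and $\omega\le(2\pi e/M)^{M/2}$. Hence
\begin{equation}\label{eq:polar}
\frac{\vol(\mathcal C)}{\omega}\ge\left(\frac{\sqrt{M/e}}{8e\sqrt D}\right)^M\ge\left(\frac{\sqrt D}{60}\right)^M,
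\qquad
\vol(\mathcal C^\circ)\le\left(\frac{60}{\sqrt D}\right)^M\omega.
\end{equation}
Let $h(G)=\max_{Y\in\mathcal C}\langle G,Y\rangle$ be the norm with unit ball $\mathcal C^\circ$. As $\mathcal C\subset\mathcal U$, we have $h\le\|\cdot\|_*$.

For each $G$ with $\|G\|_F\le1$, choose $Y$ maximizing $\langle G,Y\rangle$ over $\mathcal U\cap240\,\mathcal C$. The origin is interior to both bodies, so the normal cone of their intersection at $Y$ is the sum of their normal cones~\cite[Cor.~23.8.1]{Rock}. Thus $G=\Lambda+\Xi$, where $\langle\Lambda,Y\rangle=\|\Lambda\|_*$ and $\langle\Xi,Y\rangle=240\,h(\Xi)$. It follows that
\begin{equation}\label{eq:kkt}
\|\Lambda\|_*+240\,h(\Xi)=\langle G,Y\rangle\le\sqrt D.
\end{equation}

We claim that $\rank\Lambda>D/40$ for some $G$. Suppose not, and put $r=\lfloor D/40\rfloor$. Then every $\Lambda/\sqrt D$ has the form $FJF^\top$, where $J=\operatorname{diag}(I_r,-I_r)$, $F\in\R^{D\times2r}$, and $\|F\|_F\le1$. On this ball, $F\mapsto FJF^\top$ is $2$-Lipschitz from the Frobenius norm to the nuclear norm. A $(1/480)$-net therefore gives a fixed family of at most $961^{2rD}<2^M$ matrices $\Lambda_0$ such that each $\Lambda$ satisfies $\|\Lambda-\Lambda_0\|_*\le\sqrt D/240$ for one of them. By~\eqref{eq:kkt}, $h(G-\Lambda_0)\le\sqrt D/120$. So the Frobenius unit ball is covered by fewer than $2^M$ translates of $(\sqrt D/120)\,\mathcal C^\circ$. By~\eqref{eq:polar}, each has volume at most $2^{-M}\omega$, which is a contradiction.

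Fix $G$ with $\rank\Lambda>D/40$. Since $\|Y\|_2\le1$ and $\langle\Lambda,Y\rangle=\|\Lambda\|_*$, each eigenvector $v$ of $\Lambda$ with eigenvalue $\lambda\neq0$ satisfies $Yv=\operatorname{sign}(\lambda)v$. Hence one of $Y$ and $-Y$ has the eigenvalue $-1$ with multiplicity greater than $D/80$. Both lie in $240\,\mathcal C\subset60D^{-1/2}\mathcal B$.
\end{proof}

Iterating the lemma handles a whole sequence of vectors, with an error that grows slowly along the sequence.

\begin{lemma}\label{lem:sequence}
Let $w_1,w_2,\dots$ lie in the unit ball of $\R^{D_0}$, let $q\ge1$ be an integer, and put $\ell_i=\log(2+i/q)$. There is a linear map $W:\R^{D_0}\to\R^q$ such that
\[
|\langle Ww_i,Ww_j\rangle-\langle w_i,w_j\rangle|\le\exp\big(C\sqrt{\ell_i/q}\big)-1,\qquad j\le i.
\]
\end{lemma}
\begin{proof}
Suppose that after $t$ steps the vectors have linear images $v_i\in\R^{D_t}$. If $D_t\le q$, we stop. Otherwise let
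\[
\mathcal B=\big\{Y:|v_i^\top Yv_j|\le\sqrt{8\ell_i}\,\|v_i\|\|v_j\|\text{ for all }j\le i\big\}.
\]
Under $\gamma$, the variable $v_i^\top Yv_j$ is a centered Gaussian with standard deviation at most $\|v_i\|\|v_j\|$. Its constraint therefore fails with probability at most $e^{-4\ell_i}\le1/16$. Moreover,
\[
\sum_{i\ge1}i\,e^{-4\ell_i}\le q\sum_{i\ge1}(2+i/q)^{-3}\le q^2/8.
\]
The correlation inequality, together with $1-x\ge e^{-2x}$ on $[0,1/2]$, gives $\gamma(\mathcal B)\ge e^{-q^2/4}\ge e^{-D_t^2/2}$.

Take $Y$ from Lemma~\ref{lem:step} and replace each $v_i$ by $(I+Y)^{1/2}v_i$. The new vectors lie in a space of dimension $D_{t+1}\le\frac{79}{80}D_t$. For $j\le i$, the inner product $\langle v_i,v_j\rangle$ changes by at most $\delta_{i,t}\|v_i\|\|v_j\|$, where $\delta_{i,t}=60\sqrt{8\ell_i/D_t}$. Since $\delta_{i,t}$ increases with $i$, the vectors entering step $t$ satisfy $\|v_j\|^2\le\prod_{t'<t}(1+\delta_{i,t'})$ for all $j\le i$. The total change is thus at most
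\[
\sum_t\delta_{i,t}\prod_{t'<t}(1+\delta_{i,t'})=\prod_t(1+\delta_{i,t})-1\le\exp\Big(\sum_t\delta_{i,t}\Big)-1.
\]
The dimensions in this sum exceed $q$ and decrease geometrically, so $\sum_tD_t^{-1/2}\le160\,q^{-1/2}$.
\end{proof}

We now apply this to the increments of a set at all scales. A \emph{$t$-net} of $T$ is a subset of $T$ that comes within distance $t$ of every point of $T$.

\begin{theorem}\label{thm:JL}
Let $T$ be a subset of the unit ball of a real Hilbert space $H$, and let $N,p\ge1$. Suppose that $T$ has a $t$-net of at most $Nt^{-p}$ points for every $0<t\le1$. Then, for every integer $q\ge1$, there is a bounded linear map $W:H\to\R^q$ such that
\[
\sup_{u,v\in T}|\langle Wu,Wv\rangle-\langle u,v\rangle|\le C\sqrt{\frac{p+\log(2+N/q)}{q}}.
\]
\end{theorem}
\begin{proof}
Let $\epsilon$ denote the square root on the right. If $\epsilon\ge1$, take $W=0$. Otherwise let $P$ be the orthogonal projection onto the span of a finite $\sqrt\epsilon$-net of $T$. For $u,v\in T$,
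\[
|\langle u,v\rangle-\langle Pu,Pv\rangle|=|\langle u-Pu,v-Pv\rangle|\le\epsilon.
\]
As $PT$ satisfies the same hypothesis, we may assume that $H$ has finite dimension.

For $j\ge0$, let $T_j$ be a $2^{-j}$-net with at most $N2^{jp}$ points. For $j\ge1$, give each $u\in T_j$ a parent $u'\in T_{j-1}$ with $\|u-u'\|\le2^{1-j}$. The vectors of level $0$ are the points of $T_0$, and those of level $j\ge1$ are the vectors $2^{j-1}(u-u')$ with $u\in T_j$. List them by increasing level, and let $W$ be given by Lemma~\ref{lem:sequence}.

A vector of level $j$ has index $i\le2N2^{jp}$, so $\ell_i\le(j+1)q\epsilon^2$. The inner product of two vectors of levels $j$ and $l$ therefore changes by at most
\[
e^{C\epsilon\sqrt{j+l+1}}-1\le\epsilon\,e^{C\sqrt{j+l+1}},
\]
where we used convexity and $\epsilon\le1$. By following parents, we can write any point of $\bigcup_jT_j$ as a linear combination of at most one vector from each level $j$, with coefficient in $[0,2^{1-j}]$. For two such points the change is at most
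\[
4\epsilon\sum_{j,l\ge0}2^{-j-l}e^{C\sqrt{j+l+1}},
\]
and the series converges to an absolute constant. Since $\bigcup_jT_j$ is dense in $T$ and $W$ is continuous, the bound holds on $T$.
\end{proof}

\section{On the gap between the Cholesky algorithm and best approximation}\label{sec:gap}

Our approximant keeps $K_n$ and adds a compressed copy of $R_n$. Treating a dominant part exactly and sketching the remainder is a familiar device, used for Euclidean distances in~\cite{SL}. To apply it we need regularity of $R_n$ that is uniform in $n$. As noted in~\cite{JTW}, a Cholesky step need not preserve the Lipschitz constant. It does, however, preserve every upper bound on the quadratic form of $K$.

\begin{theorem}\label{thm:compress}
Let $K$ be an SPD kernel satisfying~\eqref{eq:lip}, let $R_n$ be the residual for any $n$ pivots, and let $\rho\ge\|R_n\|_\infty$. For each integer $q\ge1$ there is a continuous $\Phi:\Omega\to\R^q$, vanishing at the pivots, such that $\widehat K(x,y)=K_n(x,y)+\Phi(x)^\top\Phi(y)$ satisfies
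\begin{equation}\label{eq:compress}
e_{n+q}^+(K)\le\|K-\widehat K\|_\infty\le C\rho\sqrt{\frac dq\,\log\Big(2+\frac{LR\,q^{-1/d}}{\rho}\Big)}.
\end{equation}
\end{theorem}
\begin{proof}
Write $R_n(x,y)=\langle\psi(x),\psi(y)\rangle$, where $\psi(x)=R_n(\cdot,x)$ lies in the reproducing kernel Hilbert space of $R_n$. Then $\|\psi(x)\|^2\le\rho$, and $\psi$ vanishes at the pivots. Since $K-R_n$ is positive semidefinite,
\[
\|\psi(x)-\psi(y)\|^2\le K(x,x)-2K(x,y)+K(y,y)\le2L\|x-y\|.
\]
The set $\Omega$ has an $h$-net of at most $(1+2R/h)^d$ points. Taking $h=t^2\rho/(2L)$ shows that $T=\psi(\Omega)/\sqrt\rho$ satisfies the hypothesis of Theorem~\ref{thm:JL} with $N=(1+4LR/\rho)^d$ and $p=2d$. Set $\Phi=W\psi$. With $z=LRq^{-1/d}/\rho$, we have $N/q\le(1+4z)^d$. Hence $\log(2+N/q)\le3d\log(2+z)$, which gives~\eqref{eq:compress}.
\end{proof}

When $q=n$, the logarithm in~\eqref{eq:compress} measures how far the residual lies below the worst-case bound~\eqref{eq:JTW}. Combining the theorem with Theorem~\ref{thm:lower}(a), we see that a single Cholesky residual bounds the best errors from both sides.

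\begin{corollary}\label{cor:maxvol}
Let $K$ be an SPD kernel satisfying~\eqref{eq:lip}, let $n\ge1$, let $Z_{2n}$ have local maximum volume, and put $\rho=\|R_{2n}\|_\infty$. Then
\[
e_n(K)\ge\frac{\rho}{4\sqrt n},\qquad
e_{3n}^+(K)\le\frac{C\rho}{\sqrt n}\sqrt{d\,\log\Big(2+\frac{LR\,n^{-1/d}}{\rho}\Big)}.
\]
\end{corollary}

For complete pivoting we obtain our main result.

\begin{theorem}\label{thm:law}
Let $K$ be an SPD kernel satisfying~\eqref{eq:lip}, and let $R_n$ be the residuals of complete pivoting, with ties broken arbitrarily. Then
\[
\ord\big(e_n(K)\big)=\ord\big(e_n^+(K)\big)=\ord\big(\|R_n\|_\infty\big)+\tfrac12,
\]
where the value $\infty$ is allowed. If $\|R_n\|_\infty\asymp n^{-\alpha}$, then~\eqref{eq:law} holds. If in addition $\alpha=1/d$, then $e_n(K)\asymp e_n^+(K)\asymp\|R_n\|_\infty/\sqrt n$.
\end{theorem}
\begin{proof}
Suppose that $\|R_n\|_\infty\le An^{-\alpha}$ for some $A,\alpha>0$. Theorem~\ref{thm:compress} with $q=n$ and $\rho=An^{-\alpha}$ gives $e_{2n}^+(K)=\mathcal O(n^{-\alpha-1/2}\sqrt{\log n})$, without the logarithm if $\alpha=1/d$. By monotonicity the same bound holds for $e_n^+(K)$. Together with~\eqref{eq:JTW}, this shows
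\[
\ord(e_n)\ge\ord(e_n^+)\ge\ord(\|R_n\|_\infty)+\tfrac12>\tfrac12.
\]
Theorem~\ref{thm:lower}(b) gives $\ord(\|R_n\|_\infty)\ge\ord(e_n)-\frac12$, and Theorem~\ref{thm:lower}(c) gives the lower bound in~\eqref{eq:law}.
\end{proof}

The upper bound in this proof applies to any pivots. Thus no pivoting strategy has a higher algebraic order than complete pivoting, and none recovers any part of the missing half order.

\section{Sharpness of the bounds}\label{sec:sharp}

We need Gram matrices that are hard to approximate, even by indefinite matrices with unbounded factors. We find them by a counting argument in the spirit of~\cite{AK,LN}. For a matrix $A$, the numbers $e_n(A)$ and $e_n^+(A)$ refer to the maximum absolute entry $\|\cdot\|_{\max}$.

\begin{lemma}\label{lem:gram}
For integers $1\le b\le n$, there is a family of at most $231\cdot2^bn$ unit vectors in $\R^{33n}$ whose Gram matrix $A$ satisfies $e_n(A)\ge\frac1{120}\sqrt{b/n}$.
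\end{lemma}
\begin{proof}
Let $g=\lceil32n/b\rceil$ and $D=gb$, so that $32n\le D\le33n$. Split the $D$ coordinates into $g$ blocks of size $b$. Let $U$ be the matrix whose $M=g2^b$ rows are all the vectors with entries $\pm1/b$ on one block and zero elsewhere. The rows form $g$ groups, one for each block. For $y\in\R^M$, let $\|y\|_\circ$ be the average, over the groups, of the largest absolute entry in the group. This norm satisfies $\|y\|_\circ\le\|y\|_{\max}$ and $\|y\|_\circ\le\|y\|/\sqrt g$. For $x,x'\in\{\pm1\}^D$ at Hamming distance $d_H(x,x')$,
\[
\|Ux\|_{\max}=1,\qquad\|Ux-Ux'\|_\circ=2d_H(x,x')/D.
\]

For a subspace $V\subset\R^M$ of dimension at most $n$, let $\mathcal X_V$ be the set of sign vectors $x$ with $\|Ux-y\|_\circ\le1/10$ for some $y\in V$. Points of $\mathcal X_V$ at mutual Hamming distances above $D/4$ yield points of $V$ with norm at most $11/10$ and mutual distances above $3/10$. There are at most $9^n$ such points, so $\mathcal X_V$ is covered by $9^n$ Hamming balls of radius $D/4$. By Hoeffding's inequality, a uniformly random sign vector lies in $\mathcal X_V$ with probability at most $9^ne^{-D/8}\le e^{-n}$.

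Let $\delta=2^{-b/2}/40$. The spectral norm unit ball of $\R^{M\times n}$ has a $\delta$-net $\mathcal Q$ with at most $(3/\delta)^{Mn}<e^{6bMn}$ elements. Draw $6bM$ independent sign vectors $x_j$. By a union bound, we can fix them so that no set $\mathcal X_{\operatorname{range}Q'}$ with $Q'\in\mathcal Q$ contains them all.

Suppose that a matrix of rank at most $n$ has columns $y_j$ with $\|Ux_j-y_j\|_{\max}\le1/20$. Write $y_j=Qc_j$, where $Q\in\R^{M\times n}$ has orthonormal columns. Then $\|c_j\|\le2\sqrt M$. For $Q'\in\mathcal Q$ within $\delta$ of $Q$, we get $\|Q'c_j-y_j\|_\circ\le2\delta\sqrt{M/g}=1/20$. Every $x_j$ then lies in $\mathcal X_{\operatorname{range}Q'}$, which is a contradiction.

Take as unit vectors the rows of $\sqrt b\,U$ and the vectors $x_j/\sqrt D$. There are at most $7bM\le231\cdot2^bn$ of them. Their Gram matrix contains the block with columns $\sqrt{b/D}\,Ux_j$, so $e_n(A)\ge\frac1{20}\sqrt{b/D}$.
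\end{proof}

Any unit vectors $v_1,\dots,v_m$ can be built into a Lipschitz kernel. By comparing volumes, a ball of radius $R$ contains points $x_1,\dots,x_m$ at mutual distances at least $h=Rm^{-1/d}$. Put
\begin{equation}\label{eq:tents}
\phi(x)=\sum_{i=1}^m\chi_i(x)v_i,\qquad\chi_i(x)=\max\{0,1-2\|x-x_i\|/h\}.
\end{equation}
At most one $\chi_i$ is nonzero at any point. Hence $\|\phi(x)\|\le1$, $\phi(x_i)=v_i$, and $\phi$ is $(2/h)$-Lipschitz on $\R^d$.

\begin{theorem}\label{thm:minimax}
Let $\Omega\subset\R^d$ be a closed ball of radius $R$, and let $\mathcal K$ be the set of SPD kernels on $\Omega$ satisfying~\eqref{eq:lip}. For all $n,d\ge1$,
\[
cLR\,n^{-1/d}\min\{1,\sqrt{d/n}\}\le\sup_{K\in\mathcal K}e_n(K)\le\sup_{K\in\mathcal K}e_n^+(K)\le CLR\,n^{-1/d}\min\{1,\sqrt{d/n}\}.
\]
The upper bound also holds for compact subsets of the ball.
\end{theorem}
\begin{proof}
For $n\le d$, the upper bound is~\eqref{eq:JTW}. For $n>d$, let $q=\lfloor n/2\rfloor\ge n/3$. Take $q$ steps of complete pivoting and apply Theorem~\ref{thm:compress} with $\rho=16LRq^{-1/d}$.

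For the lower bound, use Lemma~\ref{lem:gram} with $b=\min\{d,n\}$ and form~\eqref{eq:tents}. Then $h\ge Rn^{-1/d}/462$. For $0<\eta\le L/2$, the kernel
\[
K(x,y)=\tfrac14Lh\,\phi(x)^\top\phi(y)+\eta\,e^{-\|x-y\|^2}
\]
belongs to $\mathcal K$. Restricting it to the points $x_i$ gives $e_n(K)\ge\frac1{480}Lh\sqrt{b/n}-\eta$. Now let $\eta\to0$.
\end{proof}

The factor $\sqrt{d/n}$ depends on positivity. Let $H$ be a symmetric Hadamard matrix of order $m\in[2n,4n)$. The symmetric kernel $\frac12Lh\sum_{i,j}H_{ij}\chi_i(x)\chi_j(y)$ satisfies~\eqref{eq:lip}, and the Eckart--Young theorem gives $e_n\ge Lh/\sqrt8\ge cLRn^{-1/d}$.

Next we show that the logarithm in~\eqref{eq:law} cannot be removed in general.

\begin{theorem}\label{thm:log}
For every $d\ge1$ and $\alpha>1/d$, there is a Lipschitz SPD kernel on the closed unit ball of $\R^d$ for which complete pivoting gives $\|R_n\|_\infty\asymp n^{-\alpha}$, while $e_n(K)\asymp n^{-\alpha-1/2}\sqrt{\log n}$ for $n\ge2$.
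\end{theorem}
\begin{proof}
Fix $0<\theta\le1$ with $(1+\theta)/d<\alpha$. Choose disjoint balls $\Omega_1,\Omega_2,\dots$ in the unit ball, with radii proportional to $j^{-2}$. Take the vectors of Lemma~\ref{lem:gram} for $n=2^j$ and $b=\lceil\theta j\rceil$, and apply~\eqref{eq:tents} in the ball concentric with $\Omega_j$ of half its radius. This gives a map $\phi_j$ into $\R^{33\cdot2^j}$, supported in $\Omega_j$, with Lipschitz constant $\mathcal O(j^22^{(1+\theta)j/d})$. Set
\[
K(x,y)=G(x,y)+\sum_{j\ge1}2^{-\alpha j}\phi_j(x)^\top\phi_j(y),\qquad G(x,y)=e^{-\|x-y\|^2}.
\]
This kernel is SPD, and it is Lipschitz by the choice of $\theta$.

Truncating the series $G(x,y)=e^{-\|x\|^2-\|y\|^2}\sum_k(2x^\top y)^k/k!$ shows that $e_n^-(G)$ decays faster than any power of $n$. Truncating the sum over $j$ as well gives $e_n^-(K)=\mathcal O(n^{-\alpha})$. Hence $\|R_n\|_\infty=\mathcal O(n^{-\alpha})$ by Theorem~\ref{thm:lower}(b).

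Choose $j$ with $2n\le2^j<4n$. Restricting to $\Omega_j$, we find
\[
e_n(K)+e_n(G)\ge e_{2^j}(K-G)\ge\tfrac1{120}2^{-\alpha j}\sqrt{\theta j/2^j},
\]
so $e_n(K)\gtrsim n^{-\alpha-1/2}\sqrt{\log n}$. Finally, Theorem~\ref{thm:compress} with $q=n$ and $\rho=\max\{\|R_n\|_\infty,n^{-\alpha-1}\}$ gives $e_{2n}(K)\lesssim\rho\sqrt{(\log n)/n}$. This is the matching upper bound on $e_n(K)$, and it also forces $\|R_n\|_\infty\gtrsim n^{-\alpha}$.
\end{proof}

\section{Error bounds for kernels with other orders of smoothness}\label{sec:smooth}

Since bounds on the quadratic form pass to the residual, we use them to measure smoothness. We say that $K$ has \emph{smoothness $s>0$ along the diagonal} if there are $L>0$ and an integer $k\ge0$ such that
\begin{equation}\label{eq:smooth}
\sum_{i,j}c_ic_jK(x_i,x_j)\le L\,\big(\diam\{x_i\}\big)^s\Big(\sum_i|c_i|\Big)^2
\end{equation}
for all finite families $x_i\in\Omega$, $c_i\in\R$ with $\sum_ic_iP(x_i)=0$ for every polynomial $P$ of degree at most $k$. This holds in the following cases.
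\begin{enumerate}
\item Condition~\eqref{eq:lip} implies~\eqref{eq:smooth} with $k=0$ and $s=1$. To see this, subtract $K(x_i,x_i)$ from $K(x_i,x_j)$ in the sum.
\item If the functions $K(\cdot,y)$ are uniformly bounded in $C^{k,\beta}$ on a convex neighborhood of $\Omega$, then Taylor's theorem gives~\eqref{eq:smooth} with $s=k+\beta$.
\item Suppose that $K(x,y)=\int_{\R^d}e^{\mathrm i\xi^\top(x-y)}S(\xi)\,d\xi$ with $0\le S(\xi)\lesssim(1+\|\xi\|)^{-d-s}$. For a family of diameter $h$ as above, $|\sum_jc_je^{\mathrm i\xi^\top x_j}|\le\min\{1,h\|\xi\|\}^{k+1}\sum_j|c_j|$. Squaring and integrating gives~\eqref{eq:smooth} whenever $2k+2>s$.
\end{enumerate}
In this section, $C$ may depend on $d$, $k$, and $s$. We put $\kappa=\binom{k+d}{d}$.

\begin{theorem}\label{thm:smooth}
Let $K$ be a continuous SPD kernel satisfying~\eqref{eq:smooth}. For any $n$ pivots, any $\rho\ge\|R_n\|_\infty$, and any integer $q\ge1$,
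\begin{equation}\label{eq:compress-s}
e_{n+q}^+(K)\le C\rho\sqrt{\frac1q\log\Big(2+\frac{LR^sq^{-s/d}}{\rho}\Big)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:rate-s}
e_n^+(K)\le CLR^sn^{-s/d-1/2},\qquad n\ge2\kappa.
\end{equation}
Complete pivoting gives $\|R_n\|_\infty=\mathcal O(n^{-s/d})$, and the conclusions of Theorem~\ref{thm:law} hold with $s/d$ in place of $1/d$.
\end{theorem}
\begin{proof}
Let $E\subset\Omega$ be nonempty and compact. Fix a basis of the polynomials of degree at most $k$ restricted to $E$, and choose nodes $y_a\in E$ maximizing the absolute interpolation determinant. There are at most $\kappa$ nodes. By Cramer's rule, the Lagrange functions satisfy $|l_a|\le1$ on $E$. Write a Cholesky residual as $\langle\psi(x),\psi(y)\rangle$. It inherits~\eqref{eq:smooth} from $K$, so
\begin{equation}\label{eq:local}
\Big\|\psi(x)-\sum_al_a(x)\psi(y_a)\Big\|^2\le(1+\kappa)^2L(\diam E)^s,\qquad x\in E.
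\end{equation}

Given $0<t\le1$, define $h$ by $(1+\kappa)^2Lh^s=t^2\rho/16$. Cover $\Omega$ by at most $(1+4R/h)^d$ compact subsets of diameter at most $h$. Divide $[-1,1]^\kappa$ into at most $(5\kappa/t)^\kappa$ cubes of side at most $t/(2\kappa)$. Suppose that $x$ and $x'$ lie in the same subset, and that the vectors $(l_a(x))$ and $(l_a(x'))$, padded with zeros, lie in the same cube. Then~\eqref{eq:local} and $\|\psi(y_a)\|\le\sqrt\rho$ give $\|\psi(x)-\psi(x')\|\le t\sqrt\rho$. Theorem~\ref{thm:JL} therefore applies to $\psi(\Omega)/\sqrt\rho$ with
\[
N=C(1+LR^s/\rho)^{d/s},\qquad p=\kappa+2d/s.
\]
This proves~\eqref{eq:compress-s}.

For $q\ge\kappa$, cover $\Omega$ by at most $q/\kappa$ compact subsets of diameter at most $CRq^{-1/d}$, and pivot at all their nodes. Now $\psi(y_a)=0$, so~\eqref{eq:local} bounds the residual by $\rho=CLR^sq^{-s/d}$. Taking $q=\lfloor n/2\rfloor$ in~\eqref{eq:compress-s} gives~\eqref{eq:rate-s}. The rate for complete pivoting follows from Theorem~\ref{thm:lower}(b). The proof of Theorem~\ref{thm:law} now applies with~\eqref{eq:compress-s} in place of~\eqref{eq:compress}.
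\end{proof}

The rate $\mathcal O(n^{-s/d})$ for complete pivoting extends the cases $s=1,2$ of~\cite{JTW}. It can also be derived from~\cite{DPW}, and for Sobolev kernels it is due to Santin and Haasdonk~\cite{SH}. For those kernels we can now identify the gap up to constants.

\begin{corollary}\label{cor:matern}
Let $\Omega$ have nonempty interior, and let $K$ be a real translation-invariant kernel with spectral density $S(\xi)\asymp(1+\|\xi\|)^{-d-s}$, where $s>0$. This includes the Mat\'ern kernel with $s=2\nu$. Then complete pivoting gives $\|R_n\|_\infty\asymp n^{-s/d}$, and
\[
e_n^-(K)\asymp n^{-s/d},\qquad e_n(K)\asymp e_n^+(K)\asymp n^{-s/d-1/2}.
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:smooth}. Let $\chi$ be smooth, even, and supported in the open unit ball, with $\chi(0)=1$. Uniformly for $0<h\le1$, the Fourier transform of $h^s\chi(\cdot/h)$ satisfies
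\[
h^{d+s}|\widehat\chi(h\xi)|\lesssim h^{d+s}(1+h\|\xi\|)^{-d-s}\lesssim S(\xi).
\]
Hence $K(x,y)-ah^s\chi((x-y)/h)$ is positive semidefinite for some $a>0$ independent of $h$. Choose a set $X\subset\Omega$ of $2n$ points at mutual distances at least $h\asymp n^{-1/d}$. Every eigenvalue of $K[X]$ is then at least $ah^s$. Now~\eqref{eq:EY} gives $e_n(K)\ge ah^s/(2\sqrt n)$, and~\eqref{eq:trace} gives $e_n^-(K)\ge ah^s/2$.
\end{proof}

These kernels are Lipschitz when $s>1$, so they attain the lower end of~\eqref{eq:law} for every $\alpha>1/d$.

\section{Consequences of the square-root gap}\label{sec:consequences}

\subsection{Eigenfunction expansions}
For a probability measure $\mu$ on $\Omega$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\mu)$. By Schmidt's theorem, the best rank-$n$ error in $L^2(\mu\otimes\mu)$ is $(\sum_{j>n}\lambda_j(\mu)^2)^{1/2}$. Let $\tau_n$ be the supremum of this error over $\mu$. Our results give an approximate form of Schmidt's theorem in the uniform norm.

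\begin{corollary}
If $K$ is an SPD kernel satisfying~\eqref{eq:lip} and $n\ge1$, then
\[
\tau_n\le e_n(K),\qquad e_{3n}^+(K)\le C\tau_n\sqrt{d\log(2+LR/\tau_n)}.
\]
\end{corollary}
\begin{proof}
The first inequality holds because $\mu$ is a probability measure. Taking $\mu$ uniform on $X$ shows that~\eqref{eq:EY} holds with $\tau_n$ in place of $e_n(K)$. The same is then true of Theorem~\ref{thm:lower}(a). Apply Theorem~\ref{thm:compress} to $2n$ pivots of maximum volume, with $\rho=4\sqrt n\,\tau_n$ and $q=n$.
\end{proof}

Since $\sqrt n\,\lambda_{2n}(\mu)\le e_n(K)$, Theorem~\ref{thm:minimax} contains the bound $\lambda_n=\mathcal O(n^{-1-1/d})$ of Reade~\cite{Reade} and K\"uhn~\cite{Kuhn}. It upgrades the resulting mean-square rate to a uniform rate with no loss. The truncated eigenfunction expansion does not achieve this in general, because its residual is positive semidefinite and so its uniform error is at least $e_n^-(K)$.

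\subsection{Matrices and Gaussian samples}
The proof of Theorem~\ref{thm:lower}(a) applies to a finite index set. Theorem~\ref{thm:JL} applies to any $m$ vectors in the unit ball, with $N=m$ and $p=1$. This gives a statement with no smoothness assumption.

\begin{corollary}
Let $A$ be an $m\times m$ SPD matrix and $1\le n<m/2$. Let $A_{2n}$ be its Cholesky approximation from $2n$ pivots of local maximum volume, and put $\rho=\|A-A_{2n}\|_{\max}$. Then
\[
e_n(A)\ge\frac{\rho}{4\sqrt n},\qquad e_{3n}^+(A)\le\frac{C\rho}{\sqrt n}\sqrt{\log(2+m/n)}.
\]
\end{corollary}

A slightly weaker approximant is easy to generate. Draw independent vectors $g_1,\dots,g_n$ from $\mathcal N(0,A-A_{2n})$. These are samples of the centered Gaussian process with covariance $A$, conditioned to vanish at the pivots. Set
\[
\widehat A=A_{2n}+\frac1n\sum_{l=1}^ng_lg_l^\top .
\]
Each entry of $\widehat A-A$ is an average of $n$ independent centered variables with subexponential norm at most $C\rho$. If $n\ge\log m$, Bernstein's inequality and a union bound show that $\|A-\widehat A\|_{\max}\le C\sqrt{\log m}\;e_n(A)$ with probability at least $1/2$.

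\section{Conclusion}\label{sec:conclusion}

For SPD kernels that are Lipschitz along the diagonal, complete pivoting falls short of best uniform approximation by exactly half an order whenever its algebraic order is finite. The loss comes from keeping the residual positive semidefinite. Keeping only the approximant positive semidefinite does not change the order. Compressing the Cholesky residual attains the optimal worst-case error $LR\,n^{-1/d}\min\{1,\sqrt{d/n}\}$ up to absolute constants, and the rate $n^{-s/d-1/2}$ for smoothness $s$.

These results concern the uniform norm, and they do not determine the gap at equal rank when convergence is faster than algebraic. The constants in Section~\ref{sec:compress} are very large, and we make no claim about the cost of that construction. A practical algorithm with the same logarithm-free rate would be valuable. It would also be interesting to locate the Brownian sheet kernel $\prod_i\min\{x_i,y_i\}$, for $d\ge2$, between the two bounds of Corollary~\ref{cor:maxvol}.

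\end{document}
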